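\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\Int}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Stable Recovery of Images with $k$ Edge Pixels from $O(k\log N)$ Fourier Samples in Time Nearly Linear in $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We reconstruct an image from samples of its 2D discrete Fourier transform when its edges, rather than its pixels, are sparse. Edges are defined by a fixed bank of finite filters whose greatest common divisor has no zero on the unit torus. This covers piecewise constant images and piecewise polynomial images of any fixed degree. For $N=n\times n$ pixels, with $n$ a power of two, the algorithm takes $O(k\log N)$ nonadaptive samples and runs in time $k\log^{O(1)}(N/\delta)$. For each image of norm at most one, with probability $1-O(1/\log N)$, its error is at most $\delta$ plus $1+\varepsilon$ times the $\ell_2$ distance to the nearest image with $k$ nonzero filter outputs. Here $\varepsilon>0$ is any constant, and nothing is assumed about the positions or contrasts of the edges. The sample count is optimal in order for $k$ between a constant and $N^\theta$, $\theta<1$. In that range we also prove a converse: for banks with finitely many common zeros on the torus, the divisor condition is necessary for $O(k\log N)$ nonadaptive samples to suffice. Thus the gradient admits this rate and the Laplacian does not.
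\end{abstract}

\section{Introduction}

A magnetic resonance (MR) scanner measures the 2D discrete Fourier transform (2D-DFT) of an image. If only $k$ of the $N$ pixels are significant, sparse DFT algorithms recover the image with samples and time both nearly linear in $k$. Most images are not of this kind. What is sparse is their response to a difference filter.

Ong, Pawar and Ramchandran \cite{OPR} faced this in the last experiment on their 2D-FFAST algorithm. They applied a vertical difference to MR data, recovered the differenced image with a sparse DFT, and divided by the filter, filling in the center frequencies by full sampling. Their theorems do not cover this procedure, which gave a signal-to-noise ratio of $4.5$ dB from $60\%$ of the samples. The obstacle to a guarantee is the division, which amplifies errors near the zeros of the filter. The experiment raises a basic question. Can an image with $k$ edge pixels be recovered as cheaply and as stably as an image with $k$ nonzero pixels?

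We show that it can. With $O(k\log N)$ nonadaptive samples and time nearly linear in $k$, we come within a factor $1+\varepsilon$ of the best $k$-edge approximation, up to an arbitrarily small additive term. This holds for every fixed filter bank whose greatest common divisor (gcd) has no zero on the unit torus. We also show that two features of the experiment must change. The model defined by a single difference needs $\Omega(k\log^2N)$ samples. For the gradient model, uniform density with a fully sampled center loses a polynomial factor when $k=N^\theta$, $0<\theta<1$.

The main idea is that the outputs of several filters satisfy a compatibility condition, just as a gradient has zero curl. This forces the low-order moments of every small isolated cluster of edges to vanish. Estimated edges violate this constraint slightly, and the violations are what the division spreads over all scales. We cancel them cluster by cluster. The error that remains becomes geometrically sparser from one octave to the next, so a second set of sparse DFTs removes it at a total cost comparable to the first.

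The results have the following limits.
\begin{enumerate}
\item The side $n$ is a power of two and filters act periodically. The bank and $\varepsilon$ are fixed. Constants are large and unoptimized, and we report no experiments.
\item The guarantee holds with high probability for each fixed image. Frequencies are chosen freely, not along scanner trajectories.
\item The output is a short expansion in a tight frame. It need not itself have only $k$ edge pixels.
\item The lower bounds concern nonadaptive sampling with $k$ between a constant and $N^\theta$. They do not classify all banks whose gcd vanishes on a curve.
\end{enumerate}

\subsection{Related Work}

The FFAST algorithms \cite{PR,OPR} treat sparse signals with random support. For arbitrary signals with an $\ell_2/\ell_2$ guarantee, Hassanieh et al.\ \cite{HIKP} obtained time $O(k\log^2N)$ in 1D. In constant dimension, Indyk and Kapralov \cite{IK} use $O(k\log N)$ samples and time nearly linear in $N$, and Kapralov \cite{K16} uses $O(k\log N\log\log N)$ samples and time nearly linear in $k$. In 1D, Kapralov \cite{K17} removed the $\log\log N$ factor and asked whether such methods improve sample bounds for structured models. See \cite{CKSZ} for block sparsity and \cite{CL} for recent progress in high dimension. All these works measure sparsity in the basis dual to the samples.

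Recovery of gradient-sparse images by total variation (TV) minimization goes back to Cand\`es, Romberg and Tao \cite{CRT}, and its stability to Needell and Ward \cite{NW}. For Fourier samples, Krahmer and Ward \cite{KW} proved stable recovery from $O(k\log^3k\log^5N)$ samples, and Adcock, Dexter and Xu \cite{ADX} from $O(k\log^2k\log^4N)$. The closest result is due to Poon \cite{Poon}. It uses $O(k\log N)$ samples, but its error bound multiplies the noise by several logarithmic factors. These decoders solve convex programs in $N$ variables. Their bounds involve the $\ell_1$ tail of the gradient, and those of \cite{KW,ADX} hold for all images at once, so our theorem does not contain them. Ongie and Jacob \cite{OJ} treat edges lying on the zero set of a trigonometric polynomial. Sparsity of general filter outputs is a case of the analysis model \cite{NDEG}.

Several of our ideas have relatives elsewhere. Neutral clusters appear in phase unwrapping \cite{GZW} and in the decoding of topological codes \cite{BH}. Vanishing moments control far fields in multipole methods \cite{GR}. Compatibility conditions govern endpoint Sobolev inequalities \cite{VS}. Our lower bounds use the Gaussian channel method of \cite{PW,HIKP}.

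To our knowledge, even for piecewise constant images, no earlier algorithm combines
\begin{itemize}
\item $O(k\log N)$ nonadaptive Fourier samples;
\item running time nearly linear in $k$;
\item an $\ell_2/\ell_2$ error bound with no logarithmic loss, for arbitrary edge sets.
\end{itemize}

\section{Signal model and problem formulation}

Let $n=2^J$, $N=n^2$ and $\ee(t)=\exp(2\pi\imath t)$. An \emph{image} is a function $f:\Z_n^2\to\C$. A \emph{sample} is a value
\[
\hat f(\xi)=\sum_x f(x)\,\ee(-\xi\cdot x),\qquad \xi\in\Gamma=(\tfrac1n\Z/\Z)^2\subset\T^2=(\R/\Z)^2 .
\]
For pixels and frequencies, $|\cdot|$ is the maximum norm, with wrap-around on tori.

A \emph{filter} is a finitely supported sequence on $\Z^2$, acting on images by circular convolution. We identify it with its frequency response, a Laurent polynomial in $X=\ee(-\xi_1)$ and $Y=\ee(-\xi_2)$. A \emph{bank} is a finite nonempty family $L=(L_i)$ of nonzero filters, and $G$ denotes their gcd in $\C[X^{\pm1},Y^{\pm1}]$. Put
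\[
\Sigma_k=\Big\{f_0:\ \sum_i\|L_i*f_0\|_0\le k\Big\},\qquad \sigma_k(f)=\min_{f_0\in\Sigma_k}\|f-f_0\|_2 ,
\]
where $\|\cdot\|_0$ counts nonzero entries.

For the gradient $L=(1-X,1-Y)$, the set $\Sigma_k$ consists of the piecewise constant images with total boundary length at most $k$. For $L=((1-X)^r,(1-Y)^r)$, the set $\Sigma_{O(k)}$ contains the piecewise polynomials of degree below $r$ with boundary length $k$, counting any break at the wrap-around seam. In both cases $G=1$.

A \emph{scheme} is a random set $\Omega\subset\Gamma$, drawn independently of $f$, with a decoder that sees $\hat f$ on $\Omega$ and outputs an image $g$. It is \emph{$C_0$-stable} if for each $f$ with $\|f\|_2\le1$, with probability at least $2/3$,
\[
\|f-g\|_2\le C_0\,\sigma_k(f)+1/20 .
\]
Additive noise needs no separate model. If it is independent of $\Omega$, it can be regarded as part of $f$.

We write $\tail_s(y)$ for the $\ell_2$ norm of a vector $y$ after its $s$ largest entries are deleted. The remaining entries have modulus at most $\|y\|_1/(s+1)$, so
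\begin{equation}\label{eq:stechkin}
\tail_s(y)\le\|y\|_1/\sqrt{s+1}\qquad(s\ge0).
\end{equation}
Arithmetic, rounding and elementary functions have unit cost. In the upper bounds, the constants $C,c>0$ and those in $O(\cdot)$ depend only on $L$ and $\varepsilon$. We assume that $N$ exceeds such a constant, since otherwise all samples can be read.

\section{Main Result}

Table~\ref{tab} shows what the theorems give for common banks.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Bank & Zeros of $G$ on $\T^2$ & Samples for stable recovery\\ \hline
Gradient, or $r$-th differences in both directions & none & $\Theta(k\log N)$\\
Five-point Laplacian & one point & $\omega(k\log N)$\\
One difference, as in \cite{OPR} & a circle & $\Omega(k\log^2N)$\\ \hline
\end{tabular}
\caption{Nonadaptive sample complexity for $k_0\le k\le N^\theta$, $\theta<1$.}\label{tab}
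\end{table}

\begin{theorem}\label{thm:main}
Fix $0<\varepsilon<1$ and a bank $L$ whose gcd has no zero on $\T^2$. For $n$ a power of two and $1\le k\le N$, there is a scheme with the following properties, for each image with $\|f\|_2\le1$ and each $0<\delta<1/2$.
\begin{enumerate}
\item {\bf Samples:} $|\Omega|=O(k\log N)$, and $\Omega$ does not depend on $f$ or $\delta$.
\item {\bf Time:} The decoder runs in time $O(k\log^{O(1)}(N/\delta))$. It returns $g$ as a list of coefficients in a fixed tight frame. From this list any pixel of $g$ can be computed to within $\delta/N$ in time $\log^{O(1)}(N/\delta)$.
\item {\bf Error:} With probability $1-O(1/\log N)$,
\[
\|f-g\|_2\le(1+\varepsilon)\,\sigma_k(f)+\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The scheme is built in Section~\ref{sec:general} and analyzed in Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}\label{thm:lower}
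Fix any bank $L$, $C_0\ge1$ and $0<\theta<1$. There are $k_0,c>0$ such that for large $n$ and $k_0\le k\le N^\theta$, every $C_0$-stable scheme satisfies the following, whatever its running time.
\begin{enumerate}
\item $\Ex|\Omega|\ge c\,k\log N$.
\item If the zero set of $G$ on $\T^2$ is finite and nonempty, then $\Ex|\Omega|\ge\psi(N)\,k\log N$, where $\psi(N)\to\infty$ and $\psi$ depends only on $L,C_0,\theta$.
\item If $L=(1-X)$, then $\Ex|\Omega|\ge c\,k\log^2N$.
\item Let $L$ be the gradient. If each frequency with $|\xi|>\sqrt M/n$ is sampled with probability at most $M/N$, then $M\ge c\min\{k^2,k^{2/3}N^{1/3}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part 4 describes a budget of $O(M)$ samples spent on a fully sampled center and a uniform density elsewhere. Every zero of $G$ is a common zero of the bank, so the two theorems give a classification.

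\begin{corollary}
Suppose that the filters of $L$ have finitely many common zeros on $\T^2$. Let $C_0>1$, $0<\theta<1$ and $k_0\le k\le N^\theta$. As $n\to\infty$ through powers of two, $C_0$-stable schemes with $O(k\log N)$ samples exist if and only if $G$ has no zero on $\T^2$.
\end{corollary}

\section{Architecture for piecewise constant images}

This section explains the design informally for the gradient. The proofs do not rely on it.

Suppose that an image contains one pixel of value $5$ on a background of zeros. Its differences in one direction are $+5$ and $-5$. A sparse DFT applied to noisy data might report $5.1$ and $-4.8$. The true pair sums to zero, while the reported pair sums to $0.3$. Least-squares integration turns this excess into an error that decays like the reciprocal of the distance. Such an error has about the same energy in every octave of frequency. With $k$ bright pixels, each of the $\log n$ octaves contains $k$ such errors. Ignoring them loses a factor $\sqrt{\log n}$ in accuracy, and searching for them in every octave loses a factor $\log n$ in samples.

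The excess can be removed without further samples. The gradient of an isolated feature sums to zero, so we subtract $0.3$ from one of the two reported values. They are still wrong, but their error now has little effect at coarse scales.

At scale $2^j$ we make this repair on every cluster of at most $\ell_j$ reported edge pixels, where $\ell_j$ is a small power of $2^j$. Two facts make it work. First, the repair is small even if the cluster is only a fragment of a true contour, because the excess is controlled by the curl of the estimate, and the true gradient has no curl. Second, connected edge sets with more than $\ell_j$ pixels occupy only $O(k/\ell_j)$ cells at this scale. Their errors form a sparse vector, which a smaller sparse DFT can find.

\section{Architecture for general filter banks}\label{sec:general}

Assume that $G$ has no zero on $\T^2$.

\subsection{Two filters and their compatibility condition}

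\begin{lemma}\label{lem:two}
There are nonzero polynomials $P(X),Q(Y)$ and an integer $r\ge1$ such that $D_1=GP$ and $D_2=GQ$ lie in the ideal generated by $L$, and every zero of $P$ or $Q$ on the unit circle has multiplicity exactly $r$.
\end{lemma}
\begin{proof}
The quotients $L_i/G$ have no common factor. By Gauss's lemma they have none in the principal ideal domain $\C(X)[Y^{\pm1}]$. Clearing denominators in a B\'ezout identity gives $P$. Exchanging the variables gives $Q$. Multiply by further linear factors to equalize the multiplicities.
\end{proof}

A \emph{field} is a pair $z=(z_1,z_2)$ of images. Write
\[
Df=(D_1*f,\ D_2*f),\qquad \curl z=P*z_2-Q*z_1 .
\]
Then $\curl Df=0$. By Lemma~\ref{lem:two} there is an integer $K=O(k)$, with $1\le K\le N$, such that $Df_0$ is supported on at most $K$ pixels for all $f_0\in\Sigma_k$. Let $\Delta=\max\{1,\deg P,\deg Q\}$.

The set $Z$ of common zeros of $D_1,D_2$ on $\T^2$ is finite. The function $|D|^2=|D_1|^2+|D_2|^2$ is comparable to $|\xi-\zeta|^{2r}$ near each $\zeta\in Z$. Define least-squares integration $\Int$ by
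\[
\widehat{\Int z}=(\overline{D_1}\hat z_1+\overline{D_2}\hat z_2)/|D|^2\ \text{ off }Z,\qquad \widehat{\Int z}=0\ \text{ on }Z .
\]

\subsection{Frequency bands}

Fix a smooth $\vartheta:\R^2\to[0,\pi/2]$ that equals $0$ for $|\xi|\le1/8$ and $\pi/2$ for $|\xi|\ge1/4$. The usual construction from $\exp(-1/t)$ gives the Gevrey bounds $|\partial^\gamma\vartheta|\le C^{|\gamma|+1}(\gamma!)^2$, where $|\gamma|$ is the order of the derivative. The window $W(\xi)=\cos\vartheta(\xi)\sin\vartheta(2\xi)$ is supported in $1/16\le|\xi|\le1/4$, and $W(\xi)^2=\cos^2\vartheta(\xi)-\cos^2\vartheta(2\xi)$.

Put $\ell_j=\lceil2^{j/(10r)}\rceil$. Choose a constant $j_0$ such that the boxes of radius $2^{-j_0}$ around the points of $Z$ are disjoint and
\begin{equation}\label{eq:j0}
3\ell_j\Delta+r\le2^j/4\qquad(j\ge j_0).
\end{equation}
Each \emph{band} $\nu$ has a scale $j$ and a window $W_\nu$:
\begin{itemize}
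\item the \emph{outer} band has $j=0$ and $W_\nu(\xi)=\prod_{\zeta\in Z}\sin\vartheta(2^{j_0}(\xi-\zeta))$;
\item for $\zeta\in Z$ and $j_0\le j<J$, the \emph{annular} band $(\zeta,j)$ has $W_\nu(\xi)=W(2^j(\xi-\zeta))$;
\item for $\zeta\in Z$, the \emph{central} band has $j=J$ and $W_\nu(\xi)=\cos\vartheta(n(\xi-\zeta))$. It contains at most one grid frequency.
\end{itemize}
There are $O(\log N)$ bands, and $\sum_\nu W_\nu^2=1$. With $m=n/2^j$, define
\[
B_\nu f(p)=\frac{2^j}{N}\sum_{\xi\in\Gamma}W_\nu(\xi)\hat f(\xi)\,\ee(2^j\xi\cdot p),\qquad p\in\Z_m^2 .
\]
Within a band, the vectors $n\xi$ are distinct modulo $m$. The DFT of $B_\nu f$ equals $2^{-j}W_\nu(\xi)\hat f(\xi)$ at $n\xi\bmod m$, and zero elsewhere. Hence one sample of it costs at most one sample of $\hat f$. Also $\sum_\nu\|B_\nu f\|_2^2=\|f\|_2^2$ and $\sum_\nu B_\nu^*B_\nu f=f$. This is the tight frame of Theorem~\ref{thm:main}.

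\subsection{The sparse DFT routine}

We use the following routine as a black box. It is a 2D counterpart of the theorem in \cite{K17}, and needs no estimate of the noise level. Appendix~\ref{app:sft} proves it. A \emph{progression of radius $\mu$} is a set $\{a+A^{\mathsf T}t:\ t\in\Z^2,\ |t|\le\mu\}\subset\Z_m^2$, where $A$ is a $2\times2$ matrix.

\begin{lemma}\label{lem:sft}
Let $2\le m\le n$ be a power of two and $1\le s\le m^2$. There is a random set of $O(s\log N)$ points of $\Z_m^2$, covered by $\log^{O(1)}N$ progressions of radius $\sqrt s\log^{O(1)}N$, with the following property. For each $y:\Z_m^2\to\C$ with $\|y\|_2\le1$ and each $0<\delta<1/2$, from the DFT of $y$ on this set one computes in time $O(s\log^{O(1)}(N/\delta))$ an $s$-sparse $y^\sharp$ such that
\[
\|y-y^\sharp\|_2\le(1+\varepsilon)\tail_s(y)+\delta
\]
with probability $1-O(\log^{-2}N)$. The samples may have errors of size $(\delta/N)^C$, for a large constant $C$.
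\end{lemma}

By rescaling, the lemma also applies when $\|y\|_2\le N^{O(1)}$.

\subsection{Neutral fields and the decoder}

Let a field $w$ be supported within distance $\rho\le n/8$ of a pixel $x_0$. Its \emph{local transform} $\sum_{|x|\le\rho}w(x_0+x)\ee(-\xi\cdot x)$ is defined for all real $\xi$. Call $w$ \emph{neutral at $\zeta$} if all derivatives of order less than $r$ of both components vanish at $\zeta$. Moving $x_0$ multiplies the local transform by a character, so it does not affect neutrality.

A polynomial of degree less than $r$ in each of $X,Y$ is uniquely determined by its derivatives $\partial_1^{\gamma_1}\partial_2^{\gamma_2}$ at $\zeta$ for $\gamma_1,\gamma_2<r$, and these can be prescribed freely. So there is a unique field $q$ on $x_0+\{0,\dots,r-1\}^2$ that shares these derivatives with $w$. We call $q$ the \emph{correction} of $w$ at $\zeta$. The field $w-q$ is neutral.

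For a noncentral band of scale $j$, put
\[
s_\nu=\min\{m^2,\ \lfloor C_*K2^{-j/(20r)}\rfloor\},
\]
where $C_*$ is a large constant. The \emph{front end} draws independent sample sets for all the calls to Lemma~\ref{lem:sft} below, and also reads the central frequencies. The parameters of these calls do not depend on $f$, so the sampling is nonadaptive. The \emph{back end} has four steps.
\begin{enumerate}
\item {\bf Estimate the edges.} Apply Lemma~\ref{lem:sft} with $s=K$ to $D_1*f$ and $D_2*f$. This gives a field $z$ supported on at most $2K$ pixels.
\item {\bf Neutralize small clusters.} Join pixels of this support at distance at most $\Delta$, and call the connected components \emph{clusters}. For each annular band $\nu=(\zeta,j)$, let
\[
z^\nu=z-\sum_{S:\ |S|\le\ell_j}q_S ,
\]
where $S$ runs over clusters and $q_S$ is the correction of $z1_S$ at $\zeta$, based at a pixel of $S$. For the outer band let $z^\nu=z$.
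\item {\bf Repair each band.} For each noncentral band, apply Lemma~\ref{lem:sft} with $s=s_\nu$ to $y_\nu=B_\nu(f-\Int z^\nu)$, obtaining $y_\nu^\sharp$. If $s_\nu=0$, put $y_\nu^\sharp=0$.
\item {\bf Assemble.} Put $g_\nu=B_\nu\Int z^\nu+y_\nu^\sharp$ for noncentral bands and $g_\nu=B_\nu f$ for central bands. Output the significant entries of the $g_\nu$. They represent $g=\sum_\nu B_\nu^*g_\nu$.
\end{enumerate}

\section{Conclusion}

When the gcd of the bank has no zero on the torus, stable recovery of an image with sparse filter outputs reduces to ordinary sparse DFTs of total sparsity $O(k)$. Among banks with finitely many common zeros, no others allow $O(k\log N)$ nonadaptive samples for $k_0\le k\le N^\theta$. It remains open to classify banks whose gcd vanishes on a curve, to find the best allocation of samples among the octaves, and to obtain practical constants along scanner trajectories.

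\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The curl controls the corrections}

\begin{lemma}\label{lem:curl}
Let $w$ be supported within distance $\rho$ of $x_0$, where $1\le\rho\le n/8$. Its correction at $\zeta\in Z$ satisfies $\|q\|_1\le C\rho^{3r}\|\curl w\|_1$. In particular, $w$ is neutral if $\curl w=0$.
\end{lemma}
\begin{proof}
Let $\chi=\curl w$, and let hats denote local transforms about $x_0$. Then $\hat\chi=P\hat w_2-Q\hat w_1$ for all real $\xi$. Since $P$ vanishes to order $r$ at $\zeta_1$, for $\gamma_1<r$ we have
\[
\partial_1^{\gamma_1}\hat\chi(\zeta_1,\xi_2)=-Q\,\partial_1^{\gamma_1}\hat w_1(\zeta_1,\xi_2).
\]
The factor $Q$ vanishes to order exactly $r$ at $\zeta_2$. Divide the Taylor series in $\xi_2-\zeta_2$. For $\gamma_2<r$, this expresses $\partial_1^{\gamma_1}\partial_2^{\gamma_2}\hat w_1(\zeta)$ as a fixed linear combination of derivatives of $\hat\chi$ at $\zeta$ of order at most $3r$. Each of those is at most $C\rho^{3r}\|\chi\|_1$. The same holds for $\hat w_2$, with the variables exchanged. The entries of $q$ are fixed linear combinations of these derivatives of $\hat w_1,\hat w_2$.
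\end{proof}

\subsection{Effect of a field on one band}

Put $F=40r^2+2$.

\begin{lemma}\label{lem:band}
Let $\nu=(\zeta,j)$ be an annular band.
\begin{enumerate}
\item If $w$ is supported at one pixel $x_0$, then
\[
|B_\nu\Int w(p)|\le C2^{j(r-1)}\big(1+2^{-j}|2^jp-x_0|\big)^{-F}\|w\|_1 .
\]
\item If $w$ is neutral at $\zeta$ and supported within distance $\rho$ of $x_0$, where $1\le\rho\le2^j/4$, then $\|B_\nu\Int w\|_1\le C\rho^r2^{-j}\|w\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat w$ be the local transform about $x_0$, and put $\Phi=W_\nu\,\overline D\cdot\hat w/|D|^2$. View $\Phi$ as a function on $\R^2$ supported near $\zeta$, with inverse Fourier transform $\check\Phi$. By Poisson summation,
\begin{equation}\label{eq:poisson}
B_\nu\Int w(p)=2^j\sum_{l\in\Z^2}\check\Phi(2^jp-x_0+nl).
\end{equation}
Suppose that $|\partial^\gamma\Phi|\le h2^{j|\gamma|}$ for $|\gamma|\le F$. Integration by parts gives $|\check\Phi(x)|\le Ch4^{-j}(1+2^{-j}|x|)^{-F}$. Since $n\ge2^j$, it follows that
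\[
|B_\nu\Int w(p)|\le Ch2^{-j}\big(1+2^{-j}|2^jp-x_0|\big)^{-F}.
\]

On the band we have $|D|\ge c2^{-jr}$ and $|\partial^\gamma D_i|\le C2^{-jr+j|\gamma|}$. Hence $|\partial^\gamma(W_\nu\overline{D_i}/|D|^2)|\le C2^{jr+j|\gamma|}$. In part 1, $\hat w$ is constant, so we may take $h=C2^{jr}\|w\|_1$.

In part 2, $|\partial^\gamma\hat w|\le C\rho^r2^{-jr+j|\gamma|}\|w\|_1$ on the band. For $|\gamma|\ge r$ this follows from $|\partial^\gamma\hat w|\le C\rho^{|\gamma|}\|w\|_1$ and $\rho\le2^j$. For $|\gamma|<r$ it follows from neutrality and Taylor's theorem. So we may take $h=C\rho^r\|w\|_1$, and sum over $p$.
\end{proof}

\subsection{The remaining error is sparse}

The next lemma is the central step. It is deterministic, and it does not require $z$ to have the correct support.

\begin{lemma}\label{lem:key}
For each $\eta>0$, the following holds when $C_*$ is large enough. Let $f_0\in\Sigma_k$, let $z$ be any field supported on at most $2K$ pixels, and put $E=\|z-Df_0\|_1$. For every noncentral band $\nu$ of scale $j$, the vector $d_\nu=B_\nu\Int(z^\nu-Df_0)$ satisfies
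\[
\tail_{s_\nu}(d_\nu)\le\eta\,2^{-j/4}E/\sqrt K .
\]
\end{lemma}
\begin{proof}
Put $t=K2^{-j/(20r)}$. We show that after deleting at most $C_1t$ entries of $d_\nu$, the rest has $\ell_1$ norm at most $C2^{-j/2}E$, where $C_1$ and $C$ do not depend on $C_*$. This suffices. The case $s_\nu=m^2$ is trivial, and otherwise \eqref{eq:stechkin} gives
\[
\tail_{s_\nu}(d_\nu)\le\frac{C2^{-j/2}E}{\sqrt{(C_*-C_1)t}}\le\eta\,2^{-j/4}E/\sqrt K .
\]

For the outer band, $W_\nu\overline{D_i}/|D|^2$ is a fixed smooth function on $\T^2$. Its Fourier series is absolutely summable, so $\|d_\nu\|_1\le CE$ and nothing needs to be deleted.

Now let $\nu=(\zeta,j)$, $\ell=\ell_j$ and $u=Df_0$.

\emph{Size of the corrections.} Distinct clusters are more than $\Delta$ apart, so the images $\curl(z1_S)$ have disjoint supports. Therefore
\[
\sum_S\|\curl(z1_S)\|_1=\|\curl z\|_1=\|\curl(z-u)\|_1\le CE .
\]
A cluster with at most $\ell$ pixels has diameter at most $\ell\Delta$. Lemma~\ref{lem:curl} gives $\sum_{|S|\le\ell}\|q_S\|_1\le C\ell^{3r}E$.

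\emph{Decomposition.} The union of the supports of $z$ and $u$ has at most $3K$ pixels. Join those at distance at most $\Delta$, and let $V$ run over the connected components. Each cluster lies in one component. So $z^\nu-u=\sum_Vw_V$, where
\[
w_V=(z-u)1_V-\sum_{S\subset V,\ |S|\le\ell}q_S,\qquad \sum_V\|w_V\|_1\le C\ell^{3r}E .
\]

\emph{Small components.} Let $|V|\le\ell$. Since $\curl u=0$ and components are more than $\Delta$ apart, $\curl(u1_V)=0$. Thus $u1_V$ is neutral by Lemma~\ref{lem:curl}. Every cluster in $V$ has been corrected, so $w_V$ is neutral too. It is supported within distance $\ell\Delta+r$ of any pixel of $V$. By \eqref{eq:j0} and part 2 of Lemma~\ref{lem:band}, the small components contribute to $d_\nu$ an $\ell_1$ norm of at most
\[
C\ell^{4r}2^{-j}E\le C2^{-j/2}E .
\]

\emph{Large components.} Among the pixels of components with $|V|>\ell$, choose a maximal set of \emph{centers} at mutual distance greater than $2\ell\Delta$. By connectedness, each center has at least $\ell$ pixels of its component within distance $\ell\Delta$. These neighborhoods are disjoint, so there are at most $3K/\ell$ centers. By maximality and \eqref{eq:j0}, every pixel in the support of one of these $w_V$ is within distance $2^j$ of a center.

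Let $R=\ell^{1/4}$. Delete the entries $p$ for which $2^jp$ is within distance $(R+1)2^j$ of a center. There are at most $CR^2K/\ell\le C_1t$ of them. By part 1 of Lemma~\ref{lem:band}, the large components contribute to the other entries an $\ell_1$ norm of at most
\[
C2^{j(r-1)}R^{2-F}\ell^{3r}E\le C2^{-j}\ell^{3r}E\le C2^{-j/2}E ,
\]
because $R^{F-2}=\ell^{10r^2}\ge2^{jr}$.
\end{proof}

\subsection{Error and sample count}

Let $f_0\in\Sigma_k$ attain $\sigma=\sigma_k(f)\le1$. Run each call to Lemma~\ref{lem:sft} with $\varepsilon/3$ in place of $\varepsilon$ and with additive error $\delta'=\delta/N$.

We have $\tail_K(D_i*f)\le\|D_i*(f-f_0)\|_2\le C\sigma$. If Step 1 succeeds, then $\|z-Df_0\|_2\le C(\sigma+\delta')$. This field has $O(K)$ nonzero entries, so
\[
E\le C\sqrt K(\sigma+\delta').
\]
Condition on such a $z$. For noncentral bands $B_\nu\Int Df_0=B_\nu f_0$, and hence
\[
y_\nu=B_\nu(f-f_0)-d_\nu,\qquad \tail_{s_\nu}(y_\nu)\le\|B_\nu(f-f_0)\|_2+\tail_{s_\nu}(d_\nu).
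\]
The vectors $y_\nu$ are now fixed, and their norms are $N^{O(1)}$ by Lemmas~\ref{lem:curl} and \ref{lem:band}. The sample sets of Step 3 are independent of them. A union bound shows that all calls in both steps succeed with probability $1-O(1/\log N)$.

We have $B_\nu f-g_\nu=y_\nu-y_\nu^\sharp$ on noncentral bands and $B_\nu f=g_\nu$ on central ones. The tight frame property, Minkowski's inequality and Lemma~\ref{lem:key} give
\[
\|f-g\|_2\le\Big(\sum_\nu\|y_\nu-y_\nu^\sharp\|_2^2\Big)^{1/2}
\le(1+\varepsilon/3)\big(\sigma+C\eta(\sigma+\delta')\big)+C\delta'\sqrt{\log N}.
\]
For a small constant $\eta$, this is at most $(1+\varepsilon)\sigma+\delta/2$.

The $s_\nu$ are bounded by a geometric sequence, so $\sum_\nu s_\nu=O(K)$. The front end therefore reads $O(k\log N)$ samples.

\subsection{Running time}

Write $\tilde O(\cdot)$ for bounds up to powers of $\log(N/\delta)$. We use the nonequispaced FFT \cite{DR}. Given $s$ points $\theta_i\in\R^2$, it applies the matrix $(\ee(t\cdot\theta_i))_{|t|\le\mu,\,i\le s}$ or its transpose, with entries accurate to $(\delta/N)^{C}$, in time $\tilde O(s+\mu^2)$. One way to do this is to round the $\theta_i$ to a grid of spacing about $1/\mu$, expand the remaining phase in a Taylor series, and apply one FFT per term.

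Steps 1 and 2 take time $\tilde O(k)$. Step 3 needs $\hat z^\nu(\xi)$ at the sampled frequencies of the band. For the outer band these lie in progressions, and the nonequispaced FFT applies directly. For an annular band, write each pixel as $x=2^jp+x'$ with $|x'|<2^j$. Then
\[
\ee(-\xi\cdot x)=\ee(-n\xi\cdot p/m)\;\ee(-\zeta\cdot x')\;\ee(-(\xi-\zeta)\cdot x') .
\]
Since $|(\xi-\zeta)\cdot x'|\le1/2$, the last factor is approximated by $O(\log^2(N/\delta))$ Taylor monomials. For each monomial we need the DFT of an $O(k)$-sparse vector on $\Z_m^2$ along the progressions of Lemma~\ref{lem:sft}. So Step 3 also takes time $\tilde O(k)$.

For Step 4, consider the functions $2^{-jr}(\overline{D_i}/|D|^2)(\zeta+2^{-j}\xi)$. They extend analytically, with bounds uniform in $j$, to a fixed complex neighborhood of the support of $W$. Their products with $W$, and $W$ itself, thus satisfy uniform Gevrey bounds. The inverse Fourier transforms of these functions are $O(\exp(-c\sqrt{|x|}))$. By Poisson summation, a Riemann sum of mesh $c/\log^2(N/\delta)$ evaluates them to accuracy $(\delta/N)^C$ wherever they are not already that small. The outer band is treated in the same way.

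By \eqref{eq:poisson}, each pixel of $z^\nu$ therefore affects only $\tilde O(1)$ entries of $g_\nu$ by more than $(\delta/N)^C$, and these contributions are computed in time $\tilde O(1)$. We store the resulting $\tilde O(k)$ entries in sorted order. The truncation changes $g$ by at most $\delta/2$. The same decay shows that each pixel of $g$ is determined to within $\delta/N$ by $\tilde O(1)$ nearby entries. This proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For $\cA\subset\T^2$, let $\Pi_\cA$ be the projection onto the grid frequencies in $\cA$. Put $\alpha=1/(200C_0)$. Constants here may depend on $L,C_0,\theta$.

\begin{lemma}\label{lem:atom}
Let $\varphi$ be an image of norm one, supported in a square of side $\rho$, with $\sigma_{K_0}(\varphi)\le\alpha$ and $\|\varphi-\Pi_\cA\varphi\|_2\le\alpha$. Suppose that $s=\lfloor k/K_0\rfloor\ge1$ and $T=\lfloor\lfloor n/\rho\rfloor^2/s\rfloor\ge2^{16}$. Then every $C_0$-stable scheme has $\Ex|\Omega\cap\cA|\ge c\,s\log T$, where $c$ depends only on $C_0$.
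\end{lemma}
\begin{proof}
Take $sT$ disjointly supported translates of $\varphi$, in $s$ groups of $T$. Choose one uniformly from each group, with an independent random sign. Let $w$ be their sum divided by $\sqrt s$, so that $\|w\|_2=1$. Let $v$ have independent complex Gaussian Fourier coefficients of variance $\alpha^2|\hat\varphi(\xi)|^2$. Give the scheme the input $f=\frac12\Pi_\cA(w+v)$.

Averaging over the signs gives $\Ex\,\sigma_k(w)^2\le\alpha^2$ and $\Ex\|2f-w\|_2^2\le2\alpha^2$. With probability at least $0.97$, both $\sigma_k(w)$ and $\|2f-w\|_2$ are at most $10\alpha$, and then $\|f\|_2\le1$. So with probability at least $1/2$,
\[
\|2g-w\|_2\le20C_0\alpha+1/10+10\alpha\le1/4 .
\]
In each group, guess the translate whose inner product with $g$ has the largest modulus. A wrong guess contributes at least $1/(2s)$ to $\|2g-w\|_2^2$, so on this event at least half of the guesses are right. A fixed list of guesses does this well with probability at most $2^sT^{-s/2}\le T^{-s/4}$. By Fano's inequality, the observations carry at least $\frac s8\log_2T-1\ge\frac s{16}\log_2T$ bits about $w$.

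Now condition on the randomness of the scheme. Samples outside $\cA$ are zero. Since $\Ex|\hat w(\xi)|^2=|\hat\varphi(\xi)|^2$, each nonzero sample is the output of a Gaussian channel with signal-to-noise ratio $\alpha^{-2}$, and the noises are independent. So the information is at most $\Ex|\Omega\cap\cA|\log_2(1+\alpha^{-2})$.
\end{proof}

\emph{Part 1.} Take $\varphi$ to be a single pixel, $\cA=\T^2$, and $K_0$ the total number of taps in $L$.

\emph{Part 2.} Let $Z_G$ be the zero set of $G$ on $\T^2$. The \L ojasiewicz inequality for real analytic functions \cite{BM} gives an integer $a$ with $|G(\xi)|\ge c\dist(\xi,Z_G)^a$. For integers $t\ge1$, put
\[
R_t(\xi)=\prod_{\zeta\in Z_G}\big(1-\ee(-t(\xi_1-\zeta_1))\big)^{3a+3},\qquad \Phi_t=R_t/G .
\]
Derivatives of $1/G$ of order at most two are $O(\dist(\xi,Z_G)^{-3a})$, so $\Phi_t$ extends to a $C^2$ function on $\T^2$. It is therefore the transform of some $\varphi_t\in\ell_1(\Z^2)$. We have $L_i\Phi_t=(L_i/G)R_t$, and the number of terms of $R_t$ is bounded independently of $t$. So the periodization of $\varphi_t$ lies in $\Sigma_{K_0}$, with $K_0$ depending only on $L$.

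We claim that $\int|\Phi_t|^2\to\infty$. Indeed, $|R_t|^2=\sum_l\beta_l\,\ee(lt\xi_1)$ has boundedly many terms, bounded coefficients, and $\beta_0\ge1$. For any neighborhood $U$ of $Z_G$, the Riemann--Lebesgue lemma gives
\[
\liminf_{t\to\infty}\int_{U^c}|\Phi_t|^2\ge\int_{U^c}|G|^{-2}.
\]
The right side is unbounded as $U$ shrinks, since $|G(\xi)|\le C|\xi-\zeta|$ and $|\xi|^{-2}$ is not locally integrable in the plane. This proves the claim.

For fixed $U$, the integral over $U^c$ stays bounded in $t$. So we can choose, alternately, integers $t_i$ and radii $1=\rho_1>\rho_2>\cdots$ such that $\Phi_{t_i}$ has all but a fraction $\alpha^2/4$ of its energy in
\[
\cA_i=\{\xi:\ \rho_{i+1}<\dist(\xi,Z_G)\le\rho_i\}.
\]
Truncate $\varphi_{t_i}$ to a fixed square so large that the omitted $\ell_1$ norm is at most $\alpha\|\varphi_{t_i}\|_2/10$, and normalize. Grid sums converge to integrals, so for large $n$ the result satisfies Lemma~\ref{lem:atom} with $\cA_i$ and $T\ge N^{(1-\theta)/2}$. Thus $\Ex|\Omega\cap\cA_i|\ge c\,k\log N$ for $n\ge n_0(i)$, with $c$ independent of $i$. The sets $\cA_i$ are disjoint, and the number of $i$ to which this applies tends to infinity with $n$.

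\emph{Part 3.} Let $h_j$ be the 1D Haar function of length $2^j$ and norm one. It has three jumps. Its transform vanishes at $0$ and satisfies $|\hat h_j(\xi_1)|^2\le\min\{2^j,2^{-j}|\xi_1|^{-2}\}$. Hence its energy outside $2^{-j}/A\le|\xi_1|\le A2^{-j}$ is $O(1/A)$. Fix a large constant $A$, and let $\cA_j$ be this set of frequencies. Apply Lemma~\ref{lem:atom} to $h_j$ placed on one line of pixels, with $K_0=3$. For $2\le2^j\le N^{(1-\theta)/4}$ we get $\Ex|\Omega\cap\cA_j|\ge c\,k\log N$. There are $\Omega(\log N)$ such $j$, and each frequency lies in $O(1)$ of the sets.

\emph{Part 4.} Use $\varphi=h_j\otimes h_j$, $K_0=6\cdot2^j$ and $\cA=\{2^{-j}/A\le|\xi|\le A2^{-j}\}$. Let $2^j$ be the largest power of two not exceeding
\[
\min\{k/6,\ N/(2^{16}k),\ n/(2A\sqrt M)\}.
\]
If this minimum is below $2$, then $M\ge cN$ and we are done. Otherwise Lemma~\ref{lem:atom} applies, and $\cA$ avoids the center. Hence
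\[
ck2^{-j}\le\Ex|\Omega\cap\cA|\le CM4^{-j}.
\]
So $M\ge c\min\{k^2,N,k\sqrt{N/M}\}$, which gives the claim. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:sft}}\label{app:sft}

We follow \cite{IK,K16,K17} in reusing one set of samples at decreasing thresholds, and in bounding every residual by one fixed majorant. Location by phase ratios is as in \cite{HIKP,OPR}. Notation in this appendix is local.

\subsection{One hash}

Let $\mathcal K_b(\theta)=\prod_{i=1,2}\big(\frac{\sin\pi b\theta_i}{b\sin\pi\theta_i}\big)^2=\sum_{|t|<b}g_b(t)\ee(t\cdot\theta)$ be the Fej\'er kernel, so that $g_b(0)=b^{-2}$. Let $\mathcal K_b^*(\theta)=\prod_i\min\{1,(b|\theta_i|)^{-2}\}$. For $|\theta'|\le1/(4b)$ we have $\mathcal K_b(\theta')\ge1/2$ and $\mathcal K_b(\theta+\theta')\le\mathcal K_b^*(\theta)$. If $U$ is uniform in $GL_2(\Z_m)$ and $d\ne0$, then
\begin{equation}\label{eq:collide}
\Ex\,\mathcal K_b^*(Ud/m)\le32/b^2 .
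\end{equation}
To see this, let $d$ have order $o$. Then $Ud/m$ is uniform on the $3o^2/4$ points of order $o$. With $x=o/b$, the sum of one factor over the nonzero multiples of $1/o$ is at most $4\min\{x,x^2\}$. So the sum of $\mathcal K_b^*$ over the nonzero points is at most $8x^2+16x^2$.

Let $y'$ have DFT $Y'(\omega)=\sum_qy'(q)\ee(-\omega\cdot q/m)$. A \emph{hash of width $b$} draws $U$ and a uniform $a\in\Z_m^2$. It reads fewer than $4b^2$ samples and estimates $y'(p)$ by
\[
\sum_tg_b(t)Y'(a+U^{\mathsf T}t)\,\ee\Big(\frac{(a+U^{\mathsf T}t)\cdot p}m\Big)
=\sum_qy'(q)\,\ee\Big(\frac{a\cdot(p-q)}m\Big)\mathcal K_b\Big(\frac{U(p-q)}m\Big).
\]
Fix a vector $e$, a majorant $w\ge0$ and $\tau_*>0$. Consider all $y'=v+e$ with $|v|\le\tau w$ entrywise and $\tau\ge\tau_*$. The error at $p$ is at most $\tau\Xi$, where $\Xi$ does not depend on $v$ or $\tau$, and
\begin{equation}\label{eq:hash}
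\Ex\,\Xi\le32\|w\|_1/b^2+6\|e\|_2/(b\tau_*).
\end{equation}
Here the terms of $v$ are bounded in absolute value, and those of $e$ are orthogonal as functions of $a$. Both are then estimated by \eqref{eq:collide}.

\subsection{Parameters and the majorant}

Let $\lambda=\log_2N$, $h=s+\lceil156^2s/\varepsilon^2\rceil$, $\Lambda=\lceil\log_2h\rceil$ and $\eta=10^{-5}$. Let $\mu$ be the least power of two with $\mu^2\ge h\lambda^5$.

For the analysis only, let $\tau_*$ be the largest power of two not exceeding $(\varepsilon\tail_s(y)+\delta)/(78\sqrt s)$. Put $H=\{p:|y(p)|>\tau_*\}$ and $e=y1_{H^c}$. Then $|H|\le h$ and $\|e\|_2^2\le h\tau_*^2$.

Draw independent uniform $A_0,\dots,A_\Lambda\in GL_2(\Z_m)$. Say that $A$ \emph{isolates} $p\in H$ if
\[
\sum_{q\ne p}\big(1_H(q)+|e(q)/\tau_*|^2\big)\,\mathcal K_\mu^*(A(p-q)/m)\le\eta^2/(8\Lambda).
\]
By \eqref{eq:collide}, this fails with probability $O(\Lambda\lambda^{-5})$. Call $p\in H$ \emph{bad} if $A_0$ does not isolate it. We have $\Lambda=O(\lambda)$ and $h=O(s)$. By Markov's inequality and a union bound, with probability $1-O(\lambda^{-2})$ there are at most $s/\Lambda^2$ bad points, and each $p\in H$ is isolated by some $A_i$ with $i\ge1$. Condition on such matrices.

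Let $w$ equal $8\Lambda$ on bad points, $8$ on the rest of $H$, and $0$ elsewhere. Then $\|w\|_1\le16h$. Call $y'=v+e$ \emph{admissible at level} $\tau\ge\tau_*$ if $|v|\le\tau w$. All further randomness is independent of $w$. Each success event below is independent of the choice of $(y',\tau)$, so it applies to all admissible pairs at once.

\subsection{Estimation and location}

Use $O(\lambda)$ independent hashes of width $\lceil C\sqrt h\rceil$, and take medians of the real and imaginary parts. By \eqref{eq:hash} and a Chernoff bound, with probability $1-1/N$ every entry of every admissible $y'$ is estimated to within $3\tau/4$.

Next we build a \emph{locator} for each $A=A_i$. Put $\kappa=1$ for $i=0$ and $\kappa=\Lambda$ otherwise. The locator is to list every $p\in H$ that is isolated by $A$ and has $|y'(p)|>4\kappa\tau$. For $a\in\Z_m^2$ and bins $\beta\in\Z_{2\mu}^2$, define
\[
z_a(\beta)=\sum_qy'(q)\,\ee(-a\cdot q/m)\,\mathcal K_\mu\big(\beta/(2\mu)-Aq/m\big).
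\]
The DFT of $z_a$ at $t\in(-\mu,\mu]^2$ is $4\mu^2g_\mu(t)Y'(a+A^{\mathsf T}t)$. We do not read all of it. Instead we estimate all entries of $z_a$ by one hash on $\Z_{2\mu}^2$ of width $\lceil C\sqrt{h/\kappa}\rceil$, which costs $O(h/\kappa)$ samples.

Let $a$ be uniform. Since $\sum_\beta\mathcal K_\mu(\beta/(2\mu)-\theta)=4$, the part of $z_a$ due to $v$ has a majorant of $\ell_1$ norm at most $64h$. The part due to $e$ has expected energy at most $4h\tau_*^2$. By \eqref{eq:hash}, the hash error in a given bin is at most $\tau$ times a variable of mean at most $\eta\kappa$.

Take $p$ as above, and let $\beta$ be its nearest bin, so that $|\beta/(2\mu)-Ap/m|\le1/(4\mu)$. The term $q=p$ of $z_a(\beta)$ has modulus at least $2\kappa\tau$. By isolation, the sum of the other terms is at most $\tau$ times a variable of mean at most $\eta^2+\eta$.

A \emph{probe with displacement $d$} estimates $z_a$ and $z_{a+d}$, using a fresh $a$ and fresh hashes. By Markov's inequality, with probability at least $0.99$ both estimates at $\beta$ are within relative error $1/100$ of their main terms. The phase of their ratio then gives $d\cdot p/m$ modulo one to within $1/200$. Call such a probe \emph{accurate}.

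Each bin decodes the two coordinates of a candidate in blocks of
\[
B=\max\{1,\lfloor\log_2(h\lambda)/200\rfloor\}
\]
bits, starting with the least significant. Suppose that $p_1\bmod2^l$ is known, and let $u$ be the next $B'\le B$ bits. Use $d=(cm/2^{l+B'},0)$ with $c$ uniform in $\{0,\dots,2^{B'}-1\}$. Subtract the known part of the phase and round to a multiple of $1/16$. An accurate probe then gives $cu/2^{B'}$ to within $1/16$.

Say that a value $u'$ \emph{agrees} with the probe if $cu'/2^{B'}$ is within $1/16$ of the rounded phase. The true value agrees with probability at least $0.99$. For $u'\ne u$, the number $c(u-u')/2^{B'}$ is at distance at least $1/4$ from $\Z$ with probability at least $1/2$. So $u'$ agrees with probability at most $0.51$. A \emph{trial} takes $40B$ probes and returns the value with the most agreements. By Hoeffding's inequality it fails with probability at most $2^{-B-3}$. A majority of $O(\log(h\lambda)/B)=O(1)$ trials fails with probability at most $(h\lambda)^{-4}$. A union bound over blocks, points of $H$ and locators gives total failure probability $O(\lambda^{-2})$.

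The result of a trial depends only on its $40B$ rounded phases. We tabulate it in time $O(B2^{161B})=O(h\lambda)$, so each bin is decoded by table lookup. A locator uses $O(\lambda)$ probes, shared by all bins, and lists at most $4\mu^2$ points. The total number of samples is
\[
O(h\lambda)+\Lambda\cdot O(h\lambda/\Lambda)=O(s\log N),
\]
and they lie in progressions as claimed.

\subsection{Peeling}

Let $\|x\|_{(s)}$ be the $\ell_2$ norm of the $s$ largest entries of $x$. Start with $\tilde y=0$. Let $\tau=1,1/2,\dots$, down to the largest power of two not exceeding $\delta/(78\sqrt s)$. In each round, run all the locators on $y'=y-\tilde y$ and estimate the listed entries. Keep the estimates of modulus greater than $2\tau$. Add them to $\tilde y$, unless their $\|\cdot\|_{(s)}$ norm exceeds $18\tau\sqrt s$.

With the nonequispaced FFT, a round takes time $O(s\log^{O(1)}(N/\delta))$. Each hash estimate is a linear combination of samples with total weight $N^{O(1)}$. Hence sample and numerical errors of size $(\delta/N)^C$ keep the value errors below $\tau$ and the phase errors below $1/100$, which is all we use.

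We claim that $y'$ is admissible at the start of every round with $\tau\ge\tau_*$. This holds for $\tau=1$. Assume it for $\tau$.
\begin{itemize}
\item Outside $H$, the estimates are at most $2\tau$ in modulus, so nothing is added there.
\item On $H$, they are at most $9\tau$, or $9\Lambda\tau$ on bad points. So the update is accepted.
\item Every entry above $4\tau$, or above $4\Lambda\tau$ on bad points, is listed and updated. Each updated entry has new residual at most $\tau$.
\end{itemize}
Thus $|v|\le\tau w/2$ after the round, which proves the claim.

After the round at level $\tau_*$ we have $\|y-\tilde y\|_{(s)}\le8\tau_*\sqrt s$. By the acceptance rule, later rounds change $\tilde y$ by at most $18\tau_*\sqrt s$ in this norm. So at the end $\rho=\|y-\tilde y\|_{(s)}\le26\tau_*\sqrt s$.

Let $S$ and $S'$ index the $s$ largest entries of $y$ and $\tilde y$, and output $y^\sharp=\tilde y1_{S'}$. Since $\|\tilde y1_{S\setminus S'}\|_2\le\|\tilde y1_{S'\setminus S}\|_2$, we have $\|y1_{S\setminus S'}\|_2\le\|y1_{S'\setminus S}\|_2+2\rho$. Therefore
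\[
\|y-y^\sharp\|_2\le\tail_s(y)+3\rho\le(1+\varepsilon)\tail_s(y)+\delta .
\]
This proves Lemma~\ref{lem:sft}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{OPR} F. Ong, S. Pawar and K. Ramchandran, ``Fast and efficient sparse 2D discrete Fourier transform using sparse-graph codes,'' arXiv:1509.05849, 2015.
\bibitem{PR} S. Pawar and K. Ramchandran, ``Computing a $k$-sparse $n$-length discrete Fourier transform using at most $4k$ samples and $O(k\log k)$ complexity,'' arXiv:1305.0870, 2013.
\bibitem{HIKP} H. Hassanieh, P. Indyk, D. Katabi and E. Price, ``Nearly optimal sparse Fourier transform,'' STOC, 2012.
\bibitem{IK} P. Indyk and M. Kapralov, ``Sample-optimal Fourier sampling in any constant dimension,'' FOCS, 2014.
\bibitem{K16} M. Kapralov, ``Sparse Fourier transform in any constant dimension with nearly-optimal sample complexity in sublinear time,'' STOC, 2016.
\bibitem{K17} M. Kapralov, ``Sample efficient estimation and recovery in sparse FFT via isolation on average,'' FOCS, 2017.
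\bibitem{CKSZ} V. Cevher, M. Kapralov, J. Scarlett and A. Zandieh, ``An adaptive sublinear-time block sparse Fourier transform,'' STOC, 2017.
\bibitem{CL} M. Cheraghchi and J. Lyu, ``A nonadaptive sparse Fourier transform in every dimension,'' arXiv:2611.25334, 2026.
\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao, ``Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{NW} D. Needell and R. Ward, ``Stable image reconstruction using total variation minimization,'' \emph{SIAM J. Imaging Sci.}, vol. 6, 2013.
\bibitem{KW} F. Krahmer and R. Ward, ``Stable and robust sampling strategies for compressive imaging,'' \emph{IEEE Trans. Image Process.}, vol. 23, 2014.
\bibitem{ADX} B. Adcock, N. Dexter and Q. Xu, ``Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging,'' arXiv:2009.08555, 2020.
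\bibitem{Poon} C. Poon, ``On the role of total variation in compressed sensing,'' \emph{SIAM J. Imaging Sci.}, vol. 8, 2015.
\bibitem{OJ} G. Ongie and M. Jacob, ``Off-the-grid recovery of piecewise constant images from few Fourier samples,'' arXiv:1510.00384, 2015.
\bibitem{NDEG} S. Nam, M. Davies, M. Elad and R. Gribonval, ``The cosparse analysis model and algorithms,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 34, 2013.
\bibitem{GZW} R. Goldstein, H. Zebker and C. Werner, ``Satellite radar interferometry: two-dimensional phase unwrapping,'' \emph{Radio Science}, vol. 23, 1988.
\bibitem{BH} S. Bravyi and J. Haah, ``Quantum self-correction in the 3D cubic code model,'' \emph{Phys. Rev. Lett.}, vol. 111, 2013.
\bibitem{GR} L. Greengard and V. Rokhlin, ``A fast algorithm for particle simulations,'' \emph{J. Comput. Phys.}, vol. 73, 1987.
\bibitem{VS} J. Van Schaftingen, ``Limiting Sobolev inequalities for vector fields and canceling linear differential operators,'' \emph{J. Eur. Math. Soc.}, vol. 15, 2013.
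\bibitem{PW} E. Price and D. Woodruff, ``$(1+\epsilon)$-approximate sparse recovery,'' FOCS, 2011.
\bibitem{DR} A. Dutt and V. Rokhlin, ``Fast Fourier transforms for nonequispaced data,'' \emph{SIAM J. Sci. Comput.}, vol. 14, 1993.
\bibitem{BM} E. Bierstone and P. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol. 67, 1988.
\end{thebibliography}
\end{document}
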